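# Learning Intersections of Halfspaces with Unreliable Boundary Queries in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study learning from random examples and a membership oracle that may lie about any point close to the boundary of the target. Blum, Chalasani, Goldman and Slonim [3] introduced this model and showed how to learn an intersection of two halfspaces in it. We learn an intersection of $k$ halfspaces in $n$ dimensions in time $(nkb)^{O(\sqrt k)}\,\mathrm{poly}(1/\epsilon,\log(1/\delta))$, where $b$ is the precision of the examples and the target. The bound holds for every boundary radius and every norm. It also allows some of the examples to fall in the boundary region.

We then consider targets whose normal vectors span $\rho$ dimensions. For these the exponent becomes $O(\sqrt\rho\log^2 2k)$, and for fixed $\rho$ the time is polynomial in the number of halfspaces.

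## 1 Introduction

Membership queries make polyhedra easy to learn. Given a positive and a negative example, a learner can search between them for a point on a facet, and then recover the facet by probing around that point. This strategy trusts the teacher on borderline instances, which is where human teachers have been found least dependable [18]. The unreliable boundary query model [3] withdraws that trust. Within some distance $r$ of the boundary an adversary chooses the answers, and in return the random examples stay outside this region.

The model leaves the learner no room for approximation, since examples may lie just beyond distance $r$. Blum et al. overcame this for two halfspaces by reflecting one example through another, and they left larger intersections open. With $k$ halfspaces, an example can be near or far from each bounding hyperplane independently. An algorithm that must tell all of these patterns apart takes time exponential in $k$.

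In this paper we show that most of the patterns need not be told apart. If about $\sqrt k$ well-chosen examples are mixed into every query, then only about $\sqrt k$ of the hyperplanes matter for a typical example. The answers reveal only coarse information, but it is enough for a learner that uses low-degree polynomials.

Our results are: (1) an algorithm for intersections of $k$ halfspaces whose running time has exponent $O(\sqrt k)$, (2) a version in which $k$ is replaced, up to logarithmic factors, by the rank of the normal vectors, and (3) a polynomial-time algorithm for any number of halfspaces of bounded rank. All three need a weaker assumption on the distribution than the original model makes.

## 2 Definitions

### 2.1 The Concept Class

The target $f$ is given by $k$ nonconstant affine functions $\ell_j(x)=p_j\cdot x-c_j$ on $R^n$, where $n\ge2$. A point is *positive* if $\ell_j(x)\ge0$ for all $j$, and *negative* otherwise. The *rank* $\rho$ of the target is the dimension of the span of $p_1,\dots,p_k$.

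We measure time in bit operations. The coefficients of the target and the coordinates of the examples are integers of absolute value at most $2^b$, with $b\ge1$. Fixed-precision data can be scaled to this form. Queries may be arbitrary rational points. We put
$$B=2b+\lceil\log_2(n+2)\rceil ,$$
so that $\ell_j(x)$ is an integer of absolute value less than $2^B$ for every example $x$.

The learner is given $k$, $b$ and rational $\epsilon,\delta\in(0,1)$. In Section 5 it is also given $\rho$. It receives independent examples from an unknown distribution $D$, labeled by $f$. With probability at least $1-\delta$ it must output a hypothesis that disagrees with $f$ with probability at most $\epsilon$ under $D$. The hypothesis need not be an intersection of halfspaces.

### 2.2 The Learning Model

Fix any norm on $R^n$. The *boundary region* of radius $r\ge0$ consists of the points at distance at most $r$ from the set of points with the opposite label. In the *unreliable boundary query* (UBQ) model, a membership query outside this region is answered correctly, and a query inside it is answered arbitrarily. Our algorithms know neither $r$ nor the norm.

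The original model also requires that $D$ give the boundary region probability zero. We require only that
$$\Pr_{x\sim D}[\,x\text{ is positive and in the boundary region}\,]\le 2^{-15}\epsilon/k^2. \tag{1}$$
Negative examples may lie anywhere, and the bound in (1) does not depend on the dimension.

## 3 Related Work

The closest work is that of Blum et al. [3], who extend an algorithm of Baum [2] to learn two halfspaces in the UBQ model in polynomial time. Our queries are weighted versions of their reflections. When all answers are correct, Kwek and Pitt [17] learn $k$ halfspaces in time polynomial in $n$, $k$ and the precision. Goldberg and Kwek [8] and Hanneke et al. [9] learn polyhedra with correct queries in other settings. These guarantees do not cover an oracle that lies near the boundary.

One can also ignore the oracle. Alman, Patel and Servedio [1] learn any function of $k$ halfspaces from examples alone in time $2^{\sqrt n(\log n)^{O(k)}}$. For examples with margin $\gamma$, Patel and Vempala [19] obtain the exponent $O(\sqrt{n\log(1/\gamma)\log k})$, and the algorithms of Klivans and Servedio [14] are exponential in either $k$ or $\sqrt{1/\gamma}$. The UBQ model gives no useful lower bound on $\gamma$, because $r$ may be tiny compared with the spread of the data.

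There is evidence that our bound is out of reach without queries. Under a lattice assumption, Tiegel [20] rules out time $n^{o(k/(\log k+\log\log n))}$ for $k=O(\sqrt n)$. Klivans and Sherstov [15] show that statistical query algorithms need time $2^{\tilde\Omega(\sqrt n)}$ for $\sqrt n$ halfspaces of polynomial weight on the Boolean cube. For such targets our algorithm takes time $2^{O(n^{1/4}\log n)}$. We know of no earlier UBQ algorithm whose exponent is sublinear in $k$ and independent of the dimension and the margin.

Several of our tools are borrowed, and we include proofs in the forms that we need. Lemma 2 is a theorem on stable committees due to Jiang, Munagala and Wang [12], based on the stable lotteries of Cheng et al. [6]; see Charikar et al. [5] for better constants. Lemma 7 gives the volumetric spanners of Hazan, Karnin and Meka [10] by maximizing a determinant, as in Bhaskara, Mahabadi and Vakilian [4]. Chebyshev polynomials were applied to intersections of halfspaces in [14]. The idea of imitating a set by a clipped function with the same moments appears in Trevisan, Tulsiani and Vadhan [21] and De et al. [7]. Our booster is Impagliazzo's hard-core construction [11, 13]. What is new here is the coloring of the examples by anchored queries, and the way that coloring is turned into a hypothesis.

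## 4 Learning an Intersection of $k$ Halfspaces

The algorithm of [3] queries the reflection $2y-x$ of a negative example $x$ through a positive example $y$. We reflect *positive* examples instead. A positive answer then shows that $x$ is not much farther than $y$ from any bounding hyperplane. If the reflection of $y$ through $x$ is also called positive, the two examples have comparable distances from every hyperplane. Unfortunately, the oracle is forced to give these answers only when all $k$ distances are in fact comparable, and there may be exponentially many patterns of distances.

We therefore aim at a single hyperplane, and reflect $x$ through a weighted average of $y$ and $t$ further examples, called *anchors*. The anchors keep the query safely inside all but $O(k/t)$ of the halfspaces. To weight them we must guess their approximate distances from the chosen hyperplane. Taking $t$ near $\sqrt k$ balances the cost of this guess against the number of remaining patterns.

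Formally, let $\sum_u\lambda_uy_u$ be a formal sum of examples, with nonnegative weights of total $W>1$. The operation $\mathrm{Test}(x;\sum_u\lambda_uy_u)$ queries the point
$$z=\frac{\sum_u\lambda_uy_u-x}{W-1},$$
and *succeeds* if the answer is "positive."

Throughout the paper,
$$\alpha=\frac1{16k},\qquad \eta=\frac{\alpha^2}{32}=2^{-13}k^{-2}.$$
We draw one sample $S$ and run a booster on it. The weak learner receives a probability distribution $\mu$ on $S$ and ignores examples of weight zero. We write $S^+$ for the positive examples. The weak learner has four integer parameters $t,w,Q,d$, which we set below. Its first half makes all of the queries.

> **Color-Examples.** Draw anchors $a_1,\dots,a_t$ independently from $\mu$ conditioned on $S^+$. Guess $e_1,\dots,e_t$ uniformly from $\{0,\dots,B-1\}$. For each $e$ in this range, let $A_e$ be the formal sum $\sum_l w2^{e-e_l}a_l$.
>
> Draw $\lceil2Q/\eta\rceil$ examples from $\mu$, and let $Y$ be the positive ones. Say that $x\in S^+$ *matches* $y\in Y$ *at* $e$ if both $\mathrm{Test}(x;2y+A_e)$ and $\mathrm{Test}(y;2x+A_e)$ succeed.
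>
> Give each $x\in S^+$ the color $\chi(x)=(e,y)$ of one of its matches with the smallest $e$. If $x$ has no match, give it the color $\bot$.

There are at most $M=B\lceil2Q/\eta\rceil+1$ colors, and we add unused colors to make the number exactly $M$. The second half covers most of the positive examples by regions that imitate the color classes.

> **Cover.** Start with $U=S$ and repeat the following $K=4M/\alpha$ times.
>
> Choose a color uniformly at random, and let $Z$ be the set of positive examples in $U$ with that color. Find a polynomial $\Pi$ of degree at most $d$ such that $\phi=\min(1,\max(0,\Pi))$ satisfies
> $$\sum_{x\in U}\mu(x)\phi(x)P(x)=\sum_{x\in Z}\mu(x)P(x)\quad\text{for all polynomials $P$ of degree at most $d$.}\tag{2}$$
> Choose $\tau$ uniformly from $[0,1)$, record the region $\{x:\Pi(x)>\tau\}$, and remove its points from $U$.
>
> Finally, return whichever has smaller error under $\mu$: the hypothesis "always negative," or the hypothesis "positive exactly on the recorded regions."

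**Theorem 1** *For every norm, every radius $r$, and every distribution satisfying (1), intersections of $k$ halfspaces can be learned with unreliable boundary queries. The time, the sample size and the number of queries are at most*
$$n^{O(k^{1/4}\log 2k)}\,(kB)^{O(\sqrt k)}\,\mathrm{poly}(1/\epsilon,\log(1/\delta)),$$
*and so at most $(nkb)^{O(\sqrt k)}\,\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

The analysis uses the following notation. Let $\|\cdot\|_*$ be the dual norm, and put
$$R_j=\lfloor r\|p_j\|_*\rfloor+1,\qquad s_j=\ell_j-R_j,\qquad g_j=\ell_j+R_j .$$
A positive point $x$ has distance $\min_j\ell_j(x)/\|p_j\|_*$ from the negative points. Call a positive example *interior* if it is outside the boundary region. Since $\ell_j(x)$ is an integer, an interior example has $s_j(x)\in\{0,1,\dots,2^B-1\}$ for all $j$.

The first lemma contains everything that we use about the oracle.

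**Lemma 1** *(a) If $s_j(x)\le\sum_u\lambda_us_j(y_u)$ for all $j$, then $\mathrm{Test}(x;\sum_u\lambda_uy_u)$ succeeds. (b) If this test succeeds, then $g_j(x)\le\sum_u\lambda_ug_j(y_u)$ for all $j$.*

**Proof:** Let $z$ be the query point. Every affine function $F$ satisfies $(W-1)F(z)=\sum_u\lambda_uF(y_u)-F(x)$.

In (a) we get $\ell_j(z)\ge R_j>r\|p_j\|_*$ for all $j$. So $z$ is positive and outside the boundary region. If the conclusion of (b) fails, then $\ell_j(z)<-R_j<-r\|p_j\|_*$ for some $j$. So $z$ is farther than $r$ from the positive region, and the answer is "negative." □

Call $\mu$ *admissible* if $1/4\le\mu(S^+)\le3/4$ and the positive examples that are not interior have total weight at most $\eta$. Fix an admissible $\mu$, and let $\nu$ be $\mu$ conditioned on the interior examples. For some index $i$, the set $N=\{x\in S:\ell_i(x)<0\}$ has
$$\mu(N)\ge\frac1{4k}=4\alpha.$$
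Fix such an $i$, and write $\ell=\ell_i$ and $g=g_i$. The *level* of an interior example is $e(x)=\lfloor\log_2\ell(x)\rfloor$, which lies in $\{0,\dots,B-1\}$. For interior $x$ we have
$$g(x)\le2\ell(x)<2^{e(x)+2}.\tag{3}$$
We also write $\bar s_j(x)=2^{-e(x)}s_j(x)$.

A list $a_1,\dots,a_t$ of interior examples is *$(w,Q)$-good* if the interior examples, apart from a set of $\nu$-weight at most $\eta$, can be divided into at most $Q$ *groups* with the following property. Any two members $x,y$ of a group have the same level $e$, and
$$s_j(x)\le2s_j(y)+w2^e\sum_{l=1}^t\bar s_j(a_l)\qquad\text{for all }j.\tag{4}$$

To find good anchors, we think of the hyperplanes as voters who rank the examples by $\bar s_j$. We want a small committee such that no example is preferred to all of its members by many voters.

**Lemma 2** ([12]) *Let $v_1,\dots,v_k$ be real functions on a finite nonempty set $X$. For $A\subseteq X$, let*
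$$J_A(x)=\{j:v_j(x)>v_j(a)\text{ for all }a\in A\}.$$
*For every real $q>0$ there is a set $A$ with $|A|\le24k/q$ such that $|J_A(x)|\le q$ for all $x\in X$.*

**Proof:** We use induction on $k$. If $k\le q$, take $A$ empty. Otherwise let $u=\lfloor8k/q\rfloor$.

Suppose that $x$ and the $u$ members of $A$ are drawn independently from one distribution on $X$. By symmetry, each $j$ lies in $J_A(x)$ with probability at most $1/(u+1)$. The minimax theorem therefore gives a random nonempty set $A$, of size at most $u$, such that $E|J_A(x)|\le k/(u+1)\le q/8$ for every fixed $x$.

Let $\theta_j$ be a median of $\max_{a\in A}v_j(a)$. If $v_j(x)>\theta_j$, then $j\in J_A(x)$ with probability at least $1/2$. Hence each $x$ has $v_j(x)>\theta_j$ for at most $q/4$ indices $j$.

Some outcome $A_0$ satisfies $\max_{a\in A_0}v_j(a)\ge\theta_j$ for at least half of the indices. These indices contribute at most $q/4$ to any $|J_{A_0}(x)|$. Apply the induction hypothesis to the other indices with parameter $3q/4$. This gives a set $A_1$ of size at most $16k/q$, and $A_0\cup A_1$ is as required. □

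**Lemma 3** *Let $q=\lceil\sqrt k\,\rceil$, $t=24q$ and $Q=B(kB+1)^q$. Then $t$ independent draws from $\nu$ are $(1,Q)$-good with probability at least $\frac12(\eta/4t)^{2t}$.*

**Proof:** Define $J_A$ using the functions $\bar s_j$. Call a list $A$ *stable* if $\nu\{x:|J_A(x)|>q\}\le\eta$.

We first show that a stable list is good. Group the examples with $|J_A(x)|\le q$ according to their level and the set
$$\{(j,\lfloor\log_2s_j(x)\rfloor):j\in J_A(x)\}.$$
For $j\in J_A(x)$ the integer $s_j(x)$ is positive, so this set consists of at most $q$ out of $kB$ possible pairs. There are thus at most $Q$ groups. Let $x$ and $y$ belong to the same group. If $j\in J_A(x)$, then $s_j(x)<2s_j(y)$. Otherwise $s_j(x)\le2^e\bar s_j(a_l)$ for some $l$. All terms in (4) are nonnegative, so (4) holds in both cases.

To bound the probability of stability, extend the $t$ draws to $m_0=(4t/\eta)^2$ independent draws. Apply Lemma 2 to the examples drawn, noting that $24k/q\le t$. It shows that some $t$ of the $m_0$ positions hold a list $A$ with $|J_A(x)|\le q$ for every $x$ drawn. By symmetry, the first $t$ positions have this property with probability at least $m_0^{-t}$.

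Given that the first $t$ draws are not stable, they have the property with probability at most
$$(1-\eta)^{m_0-t}\le\exp(-\eta m_0/2)=\exp(-2t\sqrt{m_0})\le\tfrac12m_0^{-t}.$$
So they are stable with probability at least $\frac12m_0^{-t}$. □

We next say what Cover needs from a coloring. Call a coloring $\chi$ of $S^+$ *$d$-useful* if each color $c$ has a polynomial $P_c$ of degree at most $d$ such that
$$P_c\ge0\text{ everywhere},\qquad P_c\ge1\text{ on }N,\qquad\sum_{x\in S^+}\mu(x)P_{\chi(x)}(x)\le4\eta.\tag{5}$$
These polynomials appear only in the analysis.

**Lemma 4** *Suppose that the anchors are $(w,Q)$-good and that $e_l=e(a_l)$ for all $l$. Let $d=2\lceil\sqrt{20wt}\,\log_2(1/\eta)\rceil$. With probability at least $1/2$ over $Y$, Color-Examples returns a $d$-useful coloring, whatever legal answers the oracle gives.*

**Proof:** Let $m_1=\lceil2Q/\eta\rceil$. A group of $\mu$-weight $p$ is missed by $Y$ with probability $(1-p)^{m_1}$, and $p(1-p)^{m_1}\le1/m_1$. So the missed groups have expected total weight at most $\eta/2$. With probability at least $1/2$ their weight is at most $\eta$, and we assume that this happens.

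Call an example *ordinary* if it lies in a group that meets $Y$. Any other positive example is not interior, or has no group, or has a missed group. These examples therefore weigh at most $3\eta$. By (4) and Lemma 1(a), an ordinary $x$ matches a member of its own group at $e(x)$. Its color $(e,y)$ thus has $e\le e(x)$, although $y$ may come from another group.

Fix a color $(e,y)$, and put $H=2g(y)+4wt2^e>0$. By (3), the anchors contribute at most $4wt2^e$ to the sum in Lemma 1(b). The two successful tests show that every $x$ of this color satisfies
$$0\le\ell(x)\le g(x)\le H\qquad\text{and}\qquad g(y)\le2g(x)+4wt2^e.$$
If $x$ is ordinary, then $2^e\le\ell(x)$ and $g(x)\le2\ell(x)$. Hence
$$H\le4g(x)+12wt2^e\le20wt\,\ell(x).$$
Let $\xi=1/(20wt)$. We have shown that $\ell/H$ lies in $[0,1]$ on the whole color class, and in $[\xi,1]$ on its ordinary members.

Let $T$ be the Chebyshev polynomial of degree $d/2$. It has absolute value at most $1$ on $[-1,1]$, and it increases from $1$ on $[1,\infty)$. Moreover,
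$$T(1+\xi)\ge\tfrac12(1+\sqrt\xi)^{d/2}\ge2^{\sqrt\xi\,d/2-1}\ge\frac1{2\eta}.$$
Define
$$P_{(e,y)}(z)=\left(\frac{T(1+\xi-\ell(z)/H)}{T(1+\xi)}\right)^2,\qquad P_\bot=1.$$
The polynomial $P_{(e,y)}$ is at least $1$ wherever $\ell<0$. It is at most $1$ on its color class, and at most $4\eta^2\le\eta$ on the ordinary members of that class. So the sum in (5) is at most $3\eta+\eta$. □

The adversary may fill a few color classes with examples that are not ordinary. The next lemma shows that this does no harm, because only the average in (5) matters.

**Lemma 5** *Cover can be implemented in time polynomial in $M$, $k$, $(n+1)^d$ and the length of its input. Given a $d$-useful coloring, it returns with probability at least $1/2$ a hypothesis whose error under $\mu$ is at most $(1-\alpha)/2$.*

**Proof:** We first show how to find $\Pi$. Minimize $\frac12\sum_{x\in U}\mu(x)\phi(x)^2$ over $\phi\in[0,1]^U$, subject to (2) for each of the at most $(n+1)^d$ monomials. The indicator function of $Z$ is feasible. This is a rational convex quadratic program, so it can be solved exactly in polynomial time [16].

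The constraints are linear, so the equations have Lagrange multipliers. Let $\Pi$ be the polynomial with these multipliers as coefficients. The optimal $\phi$ minimizes $\sum_x\mu(x)(\frac12\phi(x)^2-\Pi(x)\phi(x))$ over $[0,1]^U$, and so $\phi=\min(1,\max(0,\Pi))$ on $U$. Once $\phi$ is known, such a $\Pi$ can be found by linear programming. We may also round $\tau$ down to the nearest element of $\{0\}\cup\phi(U)$, since this removes the same points.

Now consider one round, conditioned on the earlier rounds. Given the color $c$, a point $x\in U$ is removed with probability $\phi(x)$. By (2) with $P=1$, the expected weight removed is $\mu(Z)$. Averaging over the colors gives $\mu(U\cap S^+)/M$.

Let $U^*$ be the final value of $U$. The total weight removed is at most $1$, and $U$ only shrinks. Therefore
$$E\,\mu(U^*\cap S^+)\le M/K=\alpha/4.$$

Again given the color $c$, the expected weight removed from $N$ is
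$$\sum_{x\in U\cap N}\mu(x)\phi(x)\le\sum_{x\in U}\mu(x)\phi(x)P_c(x)=\sum_{x\in Z}\mu(x)P_c(x).$$
By (5), the average of this quantity over the colors is at most $4\eta/M$. Therefore
$$E\,\mu(N\setminus U^*)\le4\eta K/M=\alpha/2.$$

By Markov's inequality, with probability at least $1/2$ we have both $\mu(U^*\cap S^+)\le\alpha$ and $\mu(N\setminus U^*)\le2\alpha$. For $V\subseteq S$, let $\kappa(V)$ be the weight of its negative examples minus the weight of its positive examples. Then $\kappa(U^*)\ge4\alpha-2\alpha-\alpha=\alpha$.

For the two candidate hypotheses, the weight classified correctly minus the weight classified incorrectly equals $\kappa(U^*)+\kappa(S\setminus U^*)$ and $\kappa(U^*)-\kappa(S\setminus U^*)$. One of these is at least $\alpha$. □

We state the boosting step for an arbitrary coloring procedure, so that it can be reused in Section 5.

**Lemma 6** *Suppose that a procedure uses $M$ colors and runs in time polynomial in $M$, $k$, $b$ and the length of its input. Suppose also that, for every admissible $\mu$ and every legal oracle, it returns a $d$-useful coloring with probability at least $\sigma$. Then, under (1), the target can be learned in time polynomial in $M$, $1/\sigma$, $(n+1)^d$, $k$, $b$, $1/\epsilon$ and $\log(1/\delta)$.*

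**Proof:** Draw a sample $S$ of size $m$. The bound in (1) equals $\eta\epsilon/4$. If $m\ge12\ln(3/\delta)/(\eta\epsilon)$, then a Chernoff bound shows that, with probability at least $1-\delta/3$, at most $\eta\epsilon m/2$ positive examples fail to be interior. We assume that this happens.

Let $\theta=\alpha\epsilon/2$. Let $F(x)$ be the number of weak hypotheses so far that are right on $x$, minus the number that are wrong. Put $\psi(u)=\min(1,\max(0,1-\theta u))$. As long as $\sum_{x\in S}\psi(F(x))>\epsilon m/2$, we take $\mu(x)$ proportional to $\psi(F(x))$ and add a hypothesis of error at most $(1-\alpha)/2$ under $\mu$.

To find this hypothesis, note that $\mu(x)\le2/(\epsilon m)$. The positive examples that are not interior therefore weigh at most $\eta$. If $\mu(S^+)\notin[1/4,3/4]$, a constant hypothesis will do. Otherwise $\mu$ is admissible, and by Lemma 5 the coloring procedure followed by Cover succeeds with probability at least $\sigma/2$. Success can be checked on $S$. With $O(\sigma^{-1}\log(3/(\theta\delta)))$ attempts, a round fails with probability at most $\delta\theta^2/6$.

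To bound the number of rounds, let $\Psi(u)=\int_u^\infty\psi$. The potential $\sum_x\Psi(F(x))$ is nonnegative and starts at $m/(2\theta)$. Since $\psi$ is $\theta$-Lipschitz,
$$\Psi(u\pm1)\le\Psi(u)\mp\psi(u)+\theta/2.$$
Each successful round therefore lowers the potential by at least $\alpha\epsilon m/2-\theta m/2=\theta m/2$. So there are at most $\theta^{-2}$ successful rounds, and the probability that any round fails is at most $\delta/3$.

We output the majority vote. A misclassified example has $\psi(F(x))=1$, so the error on $S$ is at most $\epsilon/2$.

The output is a majority of at most $\theta^{-2}$ unions, each of $K$ polynomial threshold regions of degree at most $d$. On any $u$ points, such hypotheses produce at most $\theta^{-2}(u+1)^{(n+1)^dK/\theta^2}$ labelings. Their VC-dimension $V$ is therefore polynomial in $(n+1)^d$, $K$ and $1/\theta$, and does not depend on $m$. By uniform convergence [22], $O(\epsilon^{-2}(V\log(2/\epsilon)+\log(3/\delta)))$ examples make every true error at most $\epsilon/2$ above the sample error, with probability at least $1-\delta/3$. We take $m$ large enough for this bound and for the Chernoff bound. □

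**Proof of Theorem 1:** Take $w=1$, take $t$ and $Q$ from Lemma 3, and take $d$ from Lemma 4. Then $t=O(\sqrt k)$, $d=O(k^{1/4}\log2k)$ and $M=(kB)^{O(\sqrt k)}$.

For admissible $\mu$, each anchor is interior with probability at least $1-4\eta\ge1/2$. Given that all are interior, they are independent draws from $\nu$. Their levels are all guessed correctly with probability $B^{-t}$. By Lemmas 3 and 4, the coloring is $d$-useful with probability at least
$$\sigma=2^{-t}\cdot\tfrac12(\eta/4t)^{2t}\cdot B^{-t}\cdot\tfrac12=(kB)^{-O(\sqrt k)}.$$
Lemma 6 now gives the theorem. □

No query involves a negative example, and the proof uses only that each negative example violates some $\ell_j$. This is why negative examples may lie in the boundary region.

## 5 Learning Intersections of Low Rank

A polyhedron may have many facets and still depend on few directions. In this section we give two algorithms for such targets. Both use Cover and the booster unchanged, so we need only supply a useful coloring. We will use the standard fact that $u\ge2$ hyperplanes in $R^s$ determine at most $u^{O(s)}$ sign patterns.

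### 5.1 Learning in Time Subexponential in the Rank

Here we keep Color-Examples and change its parameters. The anchors now have to control only $O(\rho)$ of the functions $s_j$, because the others are combinations of these with small coefficients.

**Theorem 2** *Under the conditions of Theorem 1, intersections of $k$ halfspaces of rank $\rho$ can be learned in time $(nkb)^{O(\sqrt\rho\log^22k)}\,\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

**Lemma 7** (see [10, 4]) *Suppose that finitely many vectors span a real space of dimension $\rho'\ge1$. There is a list of $2\rho'$ of them, with repetitions allowed, such that each of the vectors is a linear combination of the list with a coefficient vector of Euclidean length at most $1$.*

**Proof:** Fix coordinates, and choose the list $z_1,\dots,z_{2\rho'}$ to maximize $\det G$, where $G=\sum_lz_lz_l^T$. The maximum is positive. Append any one of the vectors, $v$, to the list.

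By the Cauchy–Binet formula, $\det(G+vv^T)$ is a sum of squared determinants over the $\rho'$-element sublists. Each sublist survives $\rho'+1$ of the $2\rho'+1$ ways of deleting one entry. Maximality therefore gives
$$(\rho'+1)\det(G+vv^T)\le(2\rho'+1)\det G.$$
Since $\det(G+vv^T)=(1+v^TG^{-1}v)\det G$, we get $v^TG^{-1}v\le1$. The coefficients $c_l=z_l^TG^{-1}v$ satisfy $\sum_lc_lz_l=v$ and $\sum_lc_l^2=v^TG^{-1}v$. □

**Lemma 8** *Let $\omega=\lceil\sqrt{2\rho+2}\,\rceil$ and $w=3\omega$. Let $t=t_0t_1$, where $t_0=\lceil2\omega\ln2k\rceil$ and $t_1=\lceil\log_2(1/\eta)\rceil$. For some $Q=(kB)^{O(\omega)}$, a list of $t$ independent draws from $\nu$ is $(w,Q)$-good with probability at least $(\eta/2)^t$.*

**Proof:** We examine the draws in $t_1$ blocks of $t_0$. Each block is used to put at least half of the remaining weight into groups. We stop as soon as the ungrouped examples have $\nu$-weight at most $\eta$.

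Consider a block, and let $\nu'$ be $\nu$ conditioned on the examples that are still ungrouped. With probability at least $\eta^{t_0}$ the whole block is ungrouped, and given this it consists of independent draws from $\nu'$.

Let $\theta_j$ be the largest value of $\bar s_j$ on the block. The event $\nu'\{\bar s_j>\theta_j\}>1/(2\omega)$ has probability at most $(1-1/(2\omega))^{t_0}\le1/(2k)$. So with probability at least $1/2$,
$$\nu'\{\bar s_j>\theta_j\}\le\frac1{2\omega}\qquad\text{for all }j.\tag{6}$$
We show that (6) allows us to group half of $\nu'$.

Put $\theta_j'=\max(\theta_j,2^{-B}/w)$ and $v_j=\bar s_j/\theta_j'$. The affine functions $s_j/\theta_j'$ span a space of dimension $\rho'\le\min(k,\rho+1)$. Apply Lemma 7 to them, and divide the resulting identities at $x$ by $2^{e(x)}$. This gives indices $j_1,\dots,j_{2\rho'}$ such that, for all $j$ and all interior $x$,
$$v_j(x)=\sum_lc_{jl}v_{j_l}(x),\qquad\sum_lc_{jl}^2\le1.$$

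Let $J(x)=\{l:v_{j_l}(x)>1\}$. By (6), the mean of $|J(x)|$ under $\nu'$ is at most $2\rho'/(2\omega)\le\omega/2$. So at least half of $\nu'$ has $|J(x)|\le\omega$. For such $x$, put
$$u_j(x)=\sum_{l\in J(x)}c_{jl}v_{j_l}(x).$$
The omitted values $v_{j_l}(x)$ lie in $[0,1]$, so the Cauchy–Schwarz inequality gives $|v_j(x)-u_j(x)|\le\omega$. Group these examples by their level, the set $J(x)$, and the $k$ integers $\lfloor\log_2\max(1,u_j(x)/\omega)\rfloor$.

We count the groups. There are $B$ levels and at most $(2k+1)^\omega$ sets $J$. Since $v_j\le w4^B$, each of the $k$ integers is at most $2B+2$. For fixed $J$, these integers are determined by the position of the point $(v_{j_l}(x))_{l\in J}$ relative to at most $k(2B+2)$ hyperplanes, in dimension at most $\omega$. So the block creates $(kB)^{O(\omega)}$ groups.

We next verify (4). If $x$ and $y$ share a group, then
$$v_j(x)\le u_j(x)+\omega<2\max(\omega,u_j(y))+\omega\le2v_j(y)+3\omega.$$
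Multiplying by $2^e\theta_j'$ gives $s_j(x)<2s_j(y)+w2^e\theta_j'$. There are two cases.

**Case 1.** Suppose $\theta_j>0$. Then $\theta_j\ge2^{-B}$, so $\theta_j'=\theta_j$ and (4) follows.

**Case 2.** Suppose $\theta_j=0$. Then $w2^e\theta_j'=2^{e-B}<1$. Since $s_j(x)$ and $s_j(y)$ are integers, $s_j(x)\le2s_j(y)$, and again (4) follows.

Each block thus succeeds with conditional probability at least $\eta^{t_0}/2$. After $t_1$ successes the ungrouped weight is at most $\eta$, and there are $(kB)^{O(\omega)}$ groups in all. □

**Proof of Theorem 2:** Use Lemma 8 in place of Lemma 3 in the proof of Theorem 1. Now $t=O(\sqrt\rho\log^22k)$ and $d=O(\sqrt{wt}\log2k)=O(\sqrt\rho\log^22k)$. Also $M=(kB)^{O(\sqrt\rho)}$ and $\sigma=(kB)^{-O(t)}$. The bound follows from Lemma 6. □

### 5.2 Learning Bounded-Rank Targets in Polynomial Time

When the rank is fixed we can dispense with anchors. Longer reflections then make the color classes so thin that quadratic polynomials suffice.

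**Theorem 3** *Under the conditions of Theorem 1, intersections of $k$ halfspaces of rank $\rho$ can be learned in time $(kB)^{O(\rho)}\,\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.*

**Proof:** Let $\zeta=\alpha/32$. Put two interior examples in the same group if, for every $j$, their values of $s_j$ are both zero or lie in the same interval $[(1+\zeta)^c,(1+\zeta)^{c+1})$, where $c\ge0$ is an integer. The groups are cut out by $O(k^2B)$ hyperplanes whose normals span $\rho$ dimensions. So there are at most $Q=(kB)^{O(\rho)}$ groups.

Draw $Y$ as in Color-Examples. Give $x\in S^+$ any color $y\in Y$ for which both $\mathrm{Test}(x;(1+\zeta)y)$ and $\mathrm{Test}(y;(1+\zeta)x)$ succeed. If there is none, give it the color $\bot$. By Lemma 1(a), both tests succeed when $x$ and $y$ share a group. As in Lemma 4, with probability at least $1/2$ the interior examples colored $\bot$ weigh at most $\eta$.

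If $x$ has color $y$, then Lemma 1(b) gives
$$|\ell(x)-\ell(y)|=|g(x)-g(y)|\le\zeta\min(g(x),g(y)).\tag{7}$$
Call the color $y$ *deep* if $g(y)\le4\ell(y)$. If an interior $x$ has color $y$, then (3) and (7) give $\ell(y)\ge(1-2\zeta)\ell(x)$ and $g(y)\le2(1+\zeta)\ell(x)$. So $y$ is deep.

A deep color has $\ell(y)>0$, and we set $P_y(z)=(1-\ell(z)/\ell(y))^2$. This polynomial is at least $1$ on $N$. By (7), it is at most $16\zeta^2\le\eta$ on its color class. For every other color we take the constant polynomial $1$, and the examples with these colors weigh at most $2\eta$. The coloring is therefore $2$-useful. Apply Lemma 6 with $d=2$, $\sigma=1/2$ and $M=\lceil2Q/\eta\rceil+1$. □

## 6 Concluding Remarks

We have shown that intersections of halfspaces can be learned with unreliable boundary queries in time subexponential in their number. In particular, the bound of Theorem 1 is $2^{o(k)}\,\mathrm{poly}(1/\epsilon,\log(1/\delta))$ whenever $k$ grows faster than $\log^2(nb)$. For two halfspaces the algorithm of [3] remains the faster one, and its sample size does not depend on the precision. Ours does, through the number of levels and groups, and it would be good to remove this dependence.

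We have proved no lower bound. The exponent $\sqrt k$ comes from balancing $t$ guessed levels against $O(k/t)$ uncontrolled hyperplanes, while the polynomials need only degree about $k^{1/4}$. Any way of weighting the anchors without guessing each level separately could therefore lower the exponent.
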